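# Polylogarithmic-Competitive Tracking in Polynomial Time for Symmetric and Monotone Submodular Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online submodular minimization when the player pays for every element that it changes. Each cost function is a sum of nonnegative symmetric, nondecreasing and nonincreasing submodular functions, given by value oracles, and an explicit directed cut function. We give a randomized algorithm that runs in expected polynomial time and may query the oracles of earlier rounds. Against an oblivious adversary, its expected loss plus path-length is at most $10L^*+(P+1)\log^{O(1)}n$. Here $n$ is the size of the ground set, and $L^*$ and $P$ are the loss and path-length of any comparator sequence. The algorithm is thus polylogarithmically competitive, whereas the best published ratio known to us is $n+1$, even with unlimited computation. A ratio of $\Omega(\log n)$ is unavoidable.

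## 1 INTRODUCTION

A function $f\colon 2^{[n]}\to\mathbb R$ is *submodular* if $f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)$ for all $X,Y$. Its two most studied subclasses are the monotone functions, which model economies of scale, and the symmetric functions, which model the cost of separating a set from its complement.

Matsuoka, Ito and Ohsaka (2021) studied online submodular minimization in a changing environment. For $T$ losses with values in $[0,1]$, they obtained tracking regret $\tilde O(\sqrt{T(n+P)})$ against comparators of path-length $P$. This bound grows with $T$ even when the comparator has no loss, and only the comparator's path-length is counted.

A more demanding goal is to match both the comparator's loss and its path-length up to a small factor, for every horizon. This is the competitive analysis of submodular minimization with switching costs. Two examples show where it is needed.

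**Example 1: Price Optimization with Menu Costs** In the model of Ito and Fujimaki (2016), the profit lost by discounting a set of products is, under their assumptions, a pairwise submodular function. Changing a price also has a cost, so a seller should not follow every fluctuation of demand.

**Example 2: Placing Services at Two Sites** Let $X_t$ be the services hosted at one site. Each site has a monotone submodular operating cost, communication between the sites has a symmetric submodular cost, and every migration is charged.

The Lovász extension reduces such problems to chasing convex functions in $\ell_1$, which gives ratio $n+1$ (Sellke, 2020). Convexity alone cannot give a ratio below order $\sqrt n$ (Bubeck et al., 2020).

### 1.1 Our Contributions

We obtain a polylogarithmic ratio and polynomial running time simultaneously, in the value oracle model. The result holds for *admissible* costs (Definition 1), which include all nonnegative symmetric, monotone and pairwise submodular functions and their sums.

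Table 1: Competitive ratios against an oblivious adversary.

| Source | Costs | Ratio |
|---|---|---|
| Bubeck et al. (2021) | arbitrary nonnegative | $O(n^2)$ |
| Sellke (2020) | nonnegative submodular | $n+1$ |
| **Theorem 1** (polynomial time, past oracles available) | admissible | $\log^{O(1)}n$ |
| Theorem 3 | admissible | $\Omega(\log n)$ |

The main obstacle is that a symmetric submodular function can have cheap cuts that polynomially many queries cannot find (Svitkina and Fleischer, 2011). The player therefore cannot learn which elements ought to move together. Our algorithm has three ingredients.

- A forecaster repeatedly re-estimates the comparator's whole trajectory. Its estimates have small loss but fluctuate too much.
- The player ignores fluctuations that are smooth in a metric recording which elements have recently been separated. Recursive calls maintain this metric, and each level of recursion reduces the movement overhead.
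- Refining minors of past functions shows that the recursive instances have cheap solutions, whatever cuts remain hidden.

We do not prove the result for an arbitrary nonnegative submodular oracle. The exponent of the logarithm is a large absolute constant.

### 1.2 Related Work

Hazan and Kale (2012) introduced the use of the Lovász extension and threshold rounding for online submodular minimization. Matsuoka et al. (2021) treated moving comparators, and Farzin et al. (2026) did so with bandit feedback. These bounds are additive and grow with $T$.

Our problem is a metrical task system (Borodin et al., 1992) with $2^n$ states. Linear ratios for convex chasing are due to Sellke (2020) and Argue et al. (2021). Bhattacharya et al. (2023) bypass the $\sqrt n$ barrier for packing and covering constraints, using resource augmentation. Feldman et al. (2026) study competitive recourse for submodular maximization.

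Several of our tools are borrowed. Lemma 1 builds on Razborov's (1992) argument on submodular complexity measures. Lemma 2 is defensive forecasting (Vovk et al., 2005), in the form of an expected variational inequality (Zhang et al., 2025). We use martingale inequalities pathwise, as do Acciaio et al. (2013) and Foster et al. (2018). The potential in Lemma 5 is unbalanced entropic transport (Chizat et al., 2018), used much as entropy is used in the cut-matching game (Khandekar et al., 2007). The map in Lemma 8 is convex clustering (Hocking et al., 2011).

## 2 PROBLEM SETTINGS

The player knows $n\ge2$, the horizon $T$ and an initial set $X_0\subseteq[n]$. An oblivious adversary fixes $f_1,\dots,f_T$. In round $t$ the player receives $f_t$, chooses $X_t$, and pays $f_t(X_t)+|X_t\triangle X_{t-1}|$. Oracles received earlier remain available. For a comparator sequence with $X_0^*=X_0$, put
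$$L^*=\sum_{t=1}^T f_t(X_t^*),\qquad P=\sum_{t=1}^T|X_t^*\triangle X_{t-1}^*|.$$

**Definition 1.** A function $f$ is *admissible* if it is presented as
$$f(X)=\min_{Y\subseteq U}\,(f^{\rm sym}+f^{\uparrow}+f^{\downarrow}+f^{\rm cut})(X\cup Y).$$
Here $U$ is a possibly empty set of polynomially many auxiliary elements. The four terms are nonnegative submodular functions on $[n]\cup U$. The first three have value oracles and are, respectively, invariant under complementation, nondecreasing and nonincreasing. The last is the cut function of a given weighted digraph.

Nonnegative pairwise submodular functions are admissible by the usual minimum cut representation. If the $f_t$ take values in $[0,1]$, then $f_t(X_{t-1})\le f_t(X_t)+|X_t\triangle X_{t-1}|$. In that case our bound also holds, within a factor of two, when the action must precede $f_t$.

## 3 PRELIMINARIES

Fix an integer $N$ larger than a suitable absolute constant and a set $V$ with $|V|\le N$. Put $K=100\lceil\log_2N\rceil$ and $r_k=2^{-k}$. For $y\in\mathbb R^V$ write $y_{ij}=y(i)-y(j)$. For a sequence of vectors write $\operatorname{len}(x)=\sum_t\|x_t-x_{t-1}\|_1$. Metrics may have zero distances.

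For a symmetric nonnegative matrix $M$, define
$$\|M\|_{\rm vc}=\min\{\|a\|_1: a\ge0,\ M_{ij}\le a_i+a_j\text{ for all }i,j\}.$$
If $\omega\ge0$ has row and column sums $O(1)$, then $\sum\omega_{ij}M_{ij}=O(\|M\|_{\rm vc})$.

### 3.1 Lovász Extension

For submodular $g$ with $g(\emptyset)=0$, the base polytope is
$$B(g)=\{u:u(X)\le g(X)\text{ for all }X,\ u(V)=g(V)\}.$$
If also $g(V)=0$, the Lovász extension satisfies
$$\tilde g(y)=\int_{\mathbb R} g(\{y>\tau\})\,d\tau=\max_{u\in B(g)}\langle u,y\rangle.$$
See Fujishige (2005) for this and the other standard facts on base polytopes used below.

A *request* is a symmetric submodular $g$ with $g(\emptyset)=0$ and $g(X)\le|X|$. A request is nonnegative, and $B(g)=-B(g)\subseteq[-1,1]^V$.

**Lemma 1.** *Let $g$ be a request and $y^1,\dots,y^J\in\mathbb R^V$. If $h\in[-1,1]^V$ satisfies $|h_{ij}|\le\sum_a|y^a_{ij}|+r_K$ for all $i,j$, then*
$$\tilde g(h)\le64K^2\sum_a\tilde g(y^a)+2Nr_K.$$

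All lemmas are proved in the appendix.

### 3.2 Metric Embeddings

We use the following theorem (Bourgain, 1985; Linial et al., 1995). There is $q=O(K^2)$ such that, for any metric $\rho$ on $V$, one can find in expected polynomial time nonempty sets $S_1,\dots,S_q$ for which $Y(i)=(\rho(i,S_a))_{a\le q}$ satisfies $\|Y(i)-Y(j)\|_1\ge\rho(i,j)$.

For $\rho\le1$, extend $\rho$ to $\mathbb R^q$ by McShane's formula:
$$\psi_v(y)=\min\Big\{1,\min_i\big(\rho(v,i)+\|y-Y(i)\|_1\big)\Big\},\qquad D(y,y')=\max_v|\psi_v(y)-\psi_v(y')|.$$
Then
$$D(y,y')\le\min\{1,\|y-y'\|_1\},\qquad D(Y(i),Y(j))=\rho(i,j).\tag{1}$$

### 3.3 Forecasting a Trajectory

An *instance* has a horizon $H\le N$, a start $x_0\in[0,1]^V$, a set of pinned coordinates, and requests $g_1,\dots,g_H$. The requests are fixed in advance and revealed one per round.

A *trajectory* is a sequence $z_0=x_0,z_1,\dots,z_H\in[0,1]^V$ whose pinned coordinates are constant. For a fixed comparator trajectory $z^*$, put
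$$\mathsf O=H/N+\operatorname{len}(z^*)+\sum_t\tilde g_t(z_t^*).$$

In round $t$ we choose a whole trajectory $z^t$, called the *forecast*. Let $z^0$ be constant, and set $z^{H+1}=z^*$. Write $m_t=z^t_t$ and $\xi_t=m_t-m_{t-1}$.

A quantity is *known at time $t$* if it is computable in polynomial time from $z^t$ and the data available just before $z^t$ is chosen, including $g_t$. A *stake* is a rule giving polynomially bounded vectors $\gamma^t$ known at time $t$. Its *gain* is
$$\sum_{t=1}^H\langle\gamma^t,z^{t+1}-z^t\rangle.$$
Linear combinations of gains are gains. So is $\langle\gamma,z^*-z^t\rangle$ when $\gamma$ is known at time $t$.

**Lemma 2.** *Given one stake, forecasts can be drawn in polynomial time so that its expected gain is at most $H/N$ for every fixed comparator.*

We write $a\preceq b$ if $a\le K^Cb+\text{gain}$ holds for every sequence of forecasts, with an absolute constant $C$ and an explicit stake. We will add such inequalities and apply Lemma 2 once to the resulting stake.

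## 4 PROPOSED ALGORITHMS

**Theorem 1.** *For admissible costs, an oblivious adversary and access to past oracles, Algorithm 2 satisfies*
$$\mathbb E\sum_{t=1}^T\big(f_t(X_t)+|X_t\triangle X_{t-1}|\big)\le10L^*+(P+1)\log^{O(1)}n$$
*for every comparator sequence. Its expected time per round is polynomial in $n$, $\log T$ and the bit length of the input values.*

We first solve the fractional problem of Section 3.3.

### 4.1 A Recursive Tracker

Put $\eta=1/(4qK^2)$. A tracker outputs two sequences, $x_t=m_t+h_t$ and $\bar x_t$, both within $\eta/2$ of $m_t$ in every coordinate. The first must have small loss. The second only records large movements. For parameters $A,\Gamma$, its *score* is
$$\mathsf S=\sum_t\big(\tilde g_t(m_t)+A\tilde g_t(h_t)\big)+\operatorname{len}(\bar x)+\operatorname{len}(x)/\Gamma.$$

**Theorem 2.** *There are $A,\Gamma\le K^{O(1)}$ with the following property. Given any extra stake, Algorithm 1 can be run so that, for every instance and fixed comparator,*
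$$\mathbb E[\mathsf S+\text{extra gain}]\le A\,\mathsf O.$$

**Windows and Children** Let $\operatorname{stack}(t)$ be the partition of $\{0,\dots,t-1\}$ into maximal dyadic intervals, called *windows*. A window $I$ is in the stack during the $|I|$ rounds that follow it, or until round $H$.

When $I$ enters the stack, we apply Section 3.2, for each $k\in[K]$, to
$$\rho_I^k(i,j)=\min\{1,\max_{t\in I}|m_{t,ij}|/r_k\}.$$
This gives $Y_I^k$ and $D_I^k$. Each of the $q$ coordinates of $Y_I^k$ is a vector in $[0,1]^V$. It is the start of a *child* tracker at *level* $k$. The child has fresh randomness, no pinned coordinates and no extra stake. It receives the requests that arrive while $I$ is in the stack.

Let $Y^k_{I,t}(i)\in\mathbb R^q$ collect the $x$-outputs of these children at coordinate $i$. Define
$$d_t^k(i,j)=\max\Big\{\min\{1,|m_{t,ij}|/r_k\},\ \max_{I\in\operatorname{stack}(t)}D_I^k\big(Y^k_{I,t}(i),Y^k_{I,t}(j)\big)\Big\}$$
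and $d_t=\max_k r_kd_t^k$. Define $\bar d_t^k$ in the same way from the children's $\bar x$-outputs. By (1),
$$|d_t^k-\bar d_t^k|\le2q\eta=1/(2K^2).\tag{2}$$

**Lazy Movement** For $\epsilon\in(0,1]$, put $L_k=\frac\epsilon2(1+k/K)$ and $\tau_k=\epsilon r_k/(2K)$. For a metric $d\le1$, define
$$\Psi_d(h)=\frac{\|h\|_2^2}{\eta}+\sum_{k=1}^K\sum_{i,j}\frac{\tau_k}{K+1}\Big(\frac{h_{ij}-L_kd(i,j)}{\tau_k}-2\Big)_+^{K+1},$$
$$W_d(h)=\min_{h'}\big\{\Psi_d(h')+\|h'-h\|_1\big\}.$$

**Algorithm 1** (tracker of depth $j$). Start with $\bar x_0=x_0$. In round $t$:

1. Receive $g_t$. Start children of depth $j-1$ for the new window, and advance all current children by $g_t$.
2. Draw $z^t$ by Lemma 2, with the stake specified in the proof of Theorem 2.
3. Let $h_t$ be the minimizer in $W_{d_t}(x_{t-1}-m_t)$, and set $x_t=m_t+h_t$.
4. Set $\bar x_t(i)=m_t(i)$ if $|m_t(i)-\bar x_{t-1}(i)|>\eta/2$. Otherwise leave that coordinate unchanged.

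At depth zero there are no children, and $x_t=m_t$.

The analysis uses five lemmas. The first says that forecasts behave like a martingale. Put
$$c_s(i)=\max_{t\le H}|z_s^t(i)-z^t_{s-1}(i)|,\qquad\mathsf C=\sum_s\|c_s\|_1.$$

**Lemma 3.** *(a) $\mathsf C\preceq\mathsf O$.*

*(b) If $v_t$ is known at time $t$ and $\|v_t\|_\infty=O(1)$, then $\sum_t\langle v_{t-1},\xi_t\rangle\preceq\mathsf O$.*

*(c) $\sum_t\tilde g_t(m_t)+\operatorname{len}(\bar x)+\sum_t\|\xi_t\|_2^2\preceq\mathsf O$.*

The next lemma is the central use of past oracles. Write $\|u\|_\rho$ for the maximum of $\langle u,h\rangle$ over vectors $h$ that are 1-Lipschitz for $\rho$.

**Lemma 4.** *Let $s\le t_0$, and let $u\in B(g_s)$ be known at time $t_0$. For $\rho^{s,t_0}(i,j)=\max_{t_0\le t\le H}|z^t_{s,ij}|$,*
$$\|u\|_{\rho^{s,t_0}}\preceq\tilde g_s(z_s^*)+1/N.$$

Thus $u$ can be transported between elements that all later forecasts keep close.

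For metrics $e_0,\dots,e_H\le1$, define their *shrinkage* as
$$\mathsf D=\sum_{t=1}^{H+1}\|(e_{t-1}-e_t)_+\|_{\rm vc},\qquad e_{H+1}=e_0.$$

**Lemma 5.** *Let $\delta_t$ be metrics with $e_t\ge\min\{1,\delta_t\}$ for $0\le t\le H$.*

*(a) For sequences of any length,*
$$\sum_t\big\|\mathbf 1[e_{t-1}\le1/K,\ \delta_t\ge1]\big\|_{\rm vc}\le O(K)\,\mathsf D.$$

*(b) Suppose $\delta_t(i,j)=|m_{t,ij}|/r$ with $r\le1$, and $e_t$ is known at time $t$. Then*
$$\sum_t\big\|\min\{r,\xi_{t,ij}^2/r\}\,\mathbf 1[e_{t-1}\le1/K]\big\|_{\rm vc}\preceq\mathsf O+r\mathsf D+\sum_t\big\||m_{t,ij}|\,\mathbf 1[e_{t-1}<1,\ |m_{t,ij}|>r]\big\|_{\rm vc}.$$

Let $\mathsf O'$ be the sum over all children of $r_k$ times the child's value of $\mathsf O$ at its optimal comparator, where $k$ is the child's level.

**Lemma 6.** $\mathsf O'\preceq\mathsf O$.

**Lemma 7.** *(a) The minimizer $h'$ in $W_d(h)$ satisfies $\|h'\|_\infty\le\eta/2$ and $|h'_{ij}|\le\epsilon d(i,j)+r_K$.*

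*(b) $W_{d'}(h)\le W_d(h)+2K\epsilon\|(d-d')_+\|_{\rm vc}$.*

*(c) The vector $v=\nabla\Psi_d(h')$ has $\|v\|_\infty\le1$, and for every $\xi$,*
$$W_d(h-\xi)\le W_d(h)-\langle v,\xi\rangle+\frac{\|\xi\|_2^2}\eta+O\Big(\frac{K^2}\epsilon\Big)\sum_k\big\|\min\{|\xi_{ij}|,\xi_{ij}^2/r_k\}\,\mathbf 1[d\le8r_k]\big\|_{\rm vc}.$$

*Proof of Theorem 2.* We use induction on the depth, keeping $A$ fixed and decreasing $\Gamma$. Suppose the children satisfy the theorem's inequality with $\Gamma'$. Let $\mathsf S'$ be the sum of their scores, weighted by $r_k$. Conditional on its start, each child faces a fixed instance. Hence
$$\mathbb E\,\mathsf S'\le A\,\mathbb E\,\mathsf O'.\tag{3}$$

*Shrinkage.* Let $\mathsf D_k$ and $\bar{\mathsf D}_k$ be the shrinkages of $(d_t^k)$ and $(\bar d_t^k)$. By (1), moving a child's output causes shrinkage at most the length of that move.

When a window leaves the stack, return its children to their starts, at a cost no larger than their path-lengths. Its metric is then $\rho_I^k$. The entering window contains $I$ and round $t-1$, so its initial metric dominates every term it replaces. After round $H$, return all remaining children to their starts and use $|m_t-x_0|\le\sum_sc_s$ coordinatewise. This gives
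$$\sum_kr_k\mathsf D_k\le2\Gamma'\mathsf S'+K\mathsf C,\qquad\sum_kr_k\bar{\mathsf D}_k\le2\mathsf S'+K\mathsf C.\tag{4}$$

*Fluctuations.* Apply Lemma 5(b) with $r=r_k$ and
$$e_t=\min\{1,K\max_{l\le k}\bar d_t^l\}.$$
Its shrinkage is at most $K\sum_{l\le k}\bar{\mathsf D}_l$. The last matrix in Lemma 5(b) is at most
$$\sum_{l\le k}2r_l\,\mathbf 1[\bar d^l_{t-1}\le1/K,\ |m_{t,ij}|\ge r_l],$$
which Lemma 5(a) controls. With (4), we obtain
$$\sum_t\big\|\min\{r_k,\xi_{t,ij}^2/r_k\}\,\mathbf 1[\max_{l\le k}\bar d_{t-1}^l\le K^{-2}]\big\|_{\rm vc}\preceq\mathsf O+\mathsf S'.\tag{5}$$
The parameter $\Gamma'$ does not appear in (5). This is why recursion helps.

*Movement.* By the choice of $h_t$,
$$\|x_t-x_{t-1}\|_1+W_{d_t}(h_t)\le W_{d_t}(h_{t-1}-\xi_t).$$
Apply Lemma 7(b), then Lemma 7(c) with $d=d_{t-1}$, and sum over $t$. The values of $W$ telescope, since $W_{d_0}(0)=0$ and $W\ge0$. Lemma 3 handles the linear and Euclidean terms.

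For the last term of Lemma 7(c), fix $k$. Let $k'\ge1$ be the largest index with $r_{k'}\ge16K^2r_k$. If there is none, the norm in that term is $O(K^2)\|\xi_t\|_2^2$. Otherwise, by (2), $d_{t-1}(i,j)\le8r_k$ implies $\bar d^l_{t-1}(i,j)\le K^{-2}$ for all $l\le k'$. For $|w|\le2$ we also have
$$\min\{|w|,w^2/r_k\}\le O(K^2)\sum_{l\le k'}\min\{r_l,w^2/r_l\}.$$
So (5) applies, and $\operatorname{len}(x)\preceq\epsilon\Gamma'\mathsf S'+(\mathsf O+\mathsf S')/\epsilon$.

*Loss.* By Lemma 7(a) and (1), Lemma 1 applies to $h_t$. The vectors $y^a$ are $\epsilon m_t$ and $\epsilon r_k$ times the outputs of the current children.

*Combining the bounds.* There is therefore $\kappa=K^{O(1)}\ge1000$, independent of $\epsilon$ and the depth, such that
$$\begin{aligned}
\textstyle\sum_t\tilde g_t(m_t)+\operatorname{len}(\bar x)+\mathsf O'&\le\kappa\mathsf O+\text{gain}_1,\\
\textstyle\sum_t\tilde g_t(h_t)&\le\epsilon\kappa\big(\textstyle\sum_t\tilde g_t(m_t)+\mathsf S'\big)+\mathsf O/N,\\
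\operatorname{len}(x)&\le\kappa\big(\epsilon\Gamma'\mathsf S'+(\mathsf O+\mathsf S')/\epsilon\big)+\text{gain}_2.
\end{aligned}$$
The first line uses Lemmas 3 and 6. We also take $\kappa$ to bound the number of children that a tracker has at one time.

Set $A=10\kappa\le N$, $\epsilon=\kappa^{-4}$ and $\Gamma=\max\{\kappa^7,\Gamma'/\kappa\}$. The last two lines give
$$\mathsf S\le2\sum_t\tilde g_t(m_t)+\operatorname{len}(\bar x)+12\kappa^{-2}\mathsf S'+2\mathsf O+\text{gain}_2/\Gamma.$$
By (3), $12\kappa^{-2}\,\mathbb E\,\mathsf S'\le\mathbb E\,\mathsf O'$. Use Lemma 2 for the stake whose gain is $2\,\text{gain}_1+\text{gain}_2/\Gamma+\text{extra gain}$. Then
$$\mathbb E[\mathsf S+\text{extra gain}]\le(2\kappa+3)\mathsf O\le A\mathsf O.$$

At depth zero, $h_t=0$ and $\operatorname{len}(x)\le NH\le N^2\mathsf O$. Lemmas 2 and 3 give the inequality with $\Gamma=N^2$. At depth $\lceil2\log N/\log\kappa\rceil$ we reach $\Gamma=\kappa^7$. ∎

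### 4.2 Online Submodular Minimization

**Reduction to Requests** Let $V$ consist of $[n]$, two terminals $\bot,\top$, and $n$ copies of each terminal. Identify $X\subseteq[n]$ with the set $\hat X$ obtained by adding $\top$ and its copies. The terminals and their copies are pinned.

Put $E=[n]\cup U$. We turn the three oracle terms of $f_t$ into one symmetric function $\sigma_t$ on $V\cup U$, by summing the following.

- Subtract each term's minimum, and place these constants on an edge $\{\bot,\top\}$.
- Evaluate $f^{\rm sym}$ on $Y\cap E$.
- Evaluate $f^\uparrow$ on $Y\cap E$ if $\bot\notin Y$, and on $E\setminus Y$ otherwise. This is submodular because $f^\uparrow(X\setminus X')+f^\uparrow(X'\setminus X)\le f^\uparrow(X)+f^\uparrow(X')$.
- Likewise, evaluate $f^\downarrow$ on $Y\cap E$ if $\top\in Y$, and on $E\setminus Y$ otherwise.
- Join each terminal to its copies by unit edges.

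For nonnegative submodular $\psi$ vanishing on $\emptyset$ and $V\cup U$, define
$$\psi^\square(Z)=\min_{Y\subseteq V\cup U}\{\psi(Y)+|(Y\cap V)\triangle Z|\}.$$
This is submodular, and $B(\psi^\square)=\{s\in[-1,1]^V:(s,0)\in B(\psi)\}$. Put $F_t=(\sigma_t+f_t^{\rm cut})^\square$.

Take a nonzero $s\in B(F_t)$, and let $\pi=\|s\|_\infty$. Base polytopes add, so $(s,0)$ is a base of $\sigma_t$ plus the net outflow of a flow within the digraph's capacities. Let $\psi$ be $\sigma_t$ plus the undirected cut function weighted by this flow. Then $s\le\psi$ and $s+\psi\le2(\sigma_t+f_t^{\rm cut})$. Hence $g=(\psi/\pi)^\square$ is a request, with
$$s/\pi\in B(g),\qquad (s/\pi+g)(\hat X)\le2f_t(X)/\pi.\tag{6}$$

**Rounding** Put $\beta=1/(10|V|)$ and
$$\mathcal R(x)=\operatorname*{argmin}_w\ \tfrac12\|w-x\|_2^2+\beta\sum_{i<j}|w_{ij}|.$$

**Lemma 8.** *The map $\mathcal R$ is nonexpansive in $\ell_1$ and moves each coordinate by at most $1/10$. Moreover,*
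$$\tilde F_t(\mathcal R(x))\le\max_{s\in B(F_t)}\{\langle s,x\rangle-\beta\|s\|_1\}.$$

Choose $N=O(n^3)$ with $\beta N\ge10A\Gamma|V|$. To *feed* a pair $(u,g)$ to a tracker in its round $l$, give it the request $g/(2A\Gamma)$ and add $\langle u,m_l-z_l^*\rangle/(2\Gamma)$ to its extra gain.

**Algorithm 2.** Draw $\theta$ uniformly from $[1/4,3/4]$. Start $M=\operatorname{poly}(n,\log T)$ independent trackers at the indicator of $\hat X_0$, with horizon $N$. Let $x$ be the average of their current outputs. In round $t$:

1. Put $Z_t=\{\mathcal R(x)>\theta\}$, and output a minimizer $X_t$ of $f_t(X)+|X\triangle(Z_t\cap[n])|$.
2. Compute a maximizer $s_t$ in Lemma 8 that is a vertex of the intersection of $B(F_t)$ with an orthant.
3. With probability $\pi_t=\|s_t\|_\infty$, feed the pair $(s_t/\pi_t,g)$ from (6) to every tracker.
4. After every $N$ feeds, restart the trackers. We call each such block a *phase*.

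*Proof of Theorem 1.* The set $Z_t$ places all terminals and copies correctly. Consider an optimal $Y$ in the definition of $F_t(Z_t)$. If $Y$ misplaces a terminal, then $F_t(Z_t)\ge n$. Otherwise $Y\cap[n]$ has objective at most $F_t(Z_t)$ in Step 1. In both cases, the minimum in Step 1 is at most $\min f_t+F_t(Z_t)$.

Let $x^{(t)}$ be the average used in round $t$. The triangle inequality, averaging over $\theta$, and Lemma 8 bound the expected total cost by
$$2L^*+4\,\mathbb E\Big[\sum_t\big(\langle s_t,x^{(t)}\rangle-\beta\|s_t\|_1\big)+\operatorname{len}(x)\Big].$$
Since $\|s_t/\pi_t\|_1\ge1$, this is at most
$$2L^*+4\,\mathbb E\Big[\sum_{t\text{ fed}}\big(\langle s_t/\pi_t,x^{(t)}\rangle-\beta\big)+\operatorname{len}(x)\Big].\tag{7}$$

Fix a possible sequence $(u_l,g_l)$ of feeds in one phase, padding it with zeros if necessary. Let $z^*$ follow the comparator at the corresponding rounds. We have
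$$\langle u_l,x_{l-1}\rangle\le\langle u_l,m_l\rangle+\tilde g_l(h_l)+\|x_l-x_{l-1}\|_1.$$
Multiplying Theorem 2 by $2\Gamma$ therefore gives, for each tracker,
$$\mathbb E\Big[\sum_l\langle u_l,x_{l-1}\rangle+\operatorname{len}(x)\Big]\le\sum_l\big(\langle u_l,z_l^*\rangle+\tilde g_l(z_l^*)\big)+2A\Gamma(\operatorname{len}(z^*)+1).\tag{8}$$

The actual feeds depend on the trackers. However, a feed is determined by its round and its vertex, so there are only $(T2^{O(n^2)})^N$ possible sequences. The expression inside the expectation in (8) is convex in $x$ and polynomially bounded.

Apply Hoeffding's inequality and a union bound. For $M=\operatorname{poly}(n,\log T)$, the average satisfies (8) without the expectation, up to an additive $1$, for all these sequences and all phases. The failure probability can be made small enough to contribute at most $1$ to the expectation in (7).

A restart adds at most $n$ to $\operatorname{len}(z^*)$ and $2|V|$ to $\operatorname{len}(x)$. These costs and the additive terms of the new phase are covered by the term $-\beta N$ from the preceding phase. By (6), the sums on the right of (8) have total expectation at most $2L^*$. Thus (7) is at most
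$$10L^*+8A\Gamma(P+1)+8.$$
The running time is analyzed next. ∎

### 4.3 Time Complexity of Our Algorithms

A tracker has depth $\lceil2\log N/\log\kappa\rceil$ and at most $\kappa$ current children per node. It therefore has $O(\kappa N^2)$ active descendants. Children advance before their parent draws its forecast, so evaluating a candidate forecast never runs a child. Running times add across the recursion.

All computations involving oracles are submodular minimizations or linear programs over base polytopes of current or past functions and their minors. These take polynomial time (Grötschel et al., 1988).

The remaining programs are explicit and strongly convex. Their minimizers, and the stakes derived from them, can be computed to exponentially small error in polynomial time. Such errors are absorbed by the term $H/N$.

## 5 LOWER BOUND

The ratio must grow with $n$. This follows from a known bound for metrical task systems.

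**Theorem 3.** *For admissible costs, every randomized online algorithm has competitive ratio $\Omega(\log n)$.*

*Proof.* Bubeck et al. (2023) show that metrical task systems on any $(n+1)$-point metric have randomized ratio $\Omega(\log n)$. Take the line $\{0,\dots,n\}$ and a task $c$, replacing infinite entries by large finite ones. With the conventions $0\in X$ and $n+1\notin X$, define
$$f(X)=\sum_{j=0}^nc(j)\,\mathbf 1[j\in X,\ j+1\notin X]+\|c\|_\infty\sum_{j=1}^{n-1}\mathbf 1[j+1\in X,\ j\notin X].$$
This function is admissible. It satisfies $f([j])=c(j)$ and $f(X)\ge c(|X|)$. Since $\big||X|-|X'|\big|\le|X\triangle X'|$, playing $|X_t|$ gives an algorithm for the line with no larger ratio. ∎

## 6 CONCLUSION

For sums of symmetric, monotone and directed cut costs, a polynomial-time player with access to past oracles can track any oblivious comparator. Its expected cost is a constant times the comparator's loss plus a polylogarithmic factor times $P+1$.

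Two questions remain. One is the correct power of $\log n$. The other is whether a polynomial-time polylogarithmic ratio holds for every nonnegative submodular oracle. Our reduction needs a symmetric function satisfying (6), and we do not know how to construct one efficiently in that generality.

## APPENDIX: PROOFS OF THE LEMMAS

### A.1 Proof of Lemma 1

Let $R$ be a uniformly random union of the atoms generated by sets $X_1,\dots,X_l$. We first show, following Razborov, that $\mathbb Eg(R)\le\sum_ag(X_a)$. This is clear for $l=0$.

To add a set $X$, take an independent copy $R'$. Both
$$Q=(R\cap X)\cup(R'\cap X^c),\qquad Q'=(R\cup X)\cap(R'\cup X^c)$$
are uniformly random unions of the new atoms. Submodularity, nonnegativity and symmetry give
$$g(Q)+g(Q')\le g(R)+g(R')+2g(X),$$
which completes the induction.

A uniformly random set achieves in expectation at least a quarter of the maximum of a nonnegative submodular function (Feige et al., 2011). Hence every union of atoms has value at most $4\sum_ag(X_a)$.

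For each $k\in[K]$, sample level sets of each $y^a$ at the points of a Poisson process of rate $K/r_k$. Couple the samples so that the resulting families $\mathcal X_k$ increase with $k$. A pair with $\sum_a|y^a_{ij}|>r_k$ shares an atom of $\mathcal X_k$ with probability at most $e^{-K}$. By a union bound and Markov's inequality, some outcome has no such pair and satisfies
$$\sum_kr_k\sum_{X\in\mathcal X_k}g(X)\le2K^2\sum_a\tilde g(y^a).$$

Let $h^k$ average $h$ over the atoms of $\mathcal X_k$, and let $h^0$ be its global average. Then $\|h-h^k\|_\infty\le2r_k$. The vector $h^k-h^{k-1}$ is constant on atoms and has oscillation at most $8r_k$. Thus
$$\tilde g(h^k-h^{k-1})\le32r_k\sum_{X\in\mathcal X_k}g(X).$$
Sum over $k$, and use $\tilde g(h-h^K)\le2Nr_K$. ∎

### A.2 Proof of Lemma 2

With $\gamma^0=0$, the gain equals $\sum_t\langle\gamma^t-\gamma^{t-1},z^*-z^t\rangle$. In round $t$, let $v(z)$ be the value of $\gamma^t-\gamma^{t-1}$ if $z$ is chosen.

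Run projected online gradient ascent on the box of trajectories, using the vector $v(w_l)$ at the iterate $w_l$. Its regret bound holds for arbitrary bounded vectors (Zinkevich, 2003). After polynomially many steps $J$,
$$\frac1J\sum_{l\le J}\langle v(w_l),z-w_l\rangle\le\frac1N\quad\text{for every trajectory }z.$$
Choose $z^t$ uniformly among the iterates. ∎

### A.3 Proof of Lemma 3

(a) Fix $s,i$, and let $w^t=z_s^t(i)-z_{s-1}^t(i)$. If $t\le H$ is the first time with $|w^t|\ge r_k$, then
$$r_k\le|w^{H+1}|+\operatorname{sgn}(w^t)(w^t-w^{H+1}).$$
The last term is a gain. Summing over the levels $k$ that are reached gives $c_s(i)\le r_K+2K|w^{H+1}|+\text{gain}$. Now sum over $s,i$.

(b) Write $\xi_t=(z^t_{t-1}-z^{t-1}_{t-1})+(z^t_t-z^t_{t-1})$. The first part vanishes for $t=1$ and otherwise contributes a gain. The second contributes $O(\mathsf C)$.

(c) For a subgradient $u_t$ of $\tilde g_t$ at $m_t$,
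$$\tilde g_t(m_t)\le\tilde g_t(z_t^*)+\langle u_t,z_t^t-z_t^*\rangle,$$
and the last term is a gain. Telescoping between updates of each coordinate gives
$$\sum_t\|\bar x_t-\bar x_{t-1}\|_2^2+\|m_H-\bar x_H\|_2^2=\|m_H-x_0\|_2^2-2\sum_t\langle\bar x_{t-1}-x_0,\xi_t\rangle.$$
The right side is $\preceq\mathsf O$ by (a) and (b). Every update has size at least $\eta/2$, so $\operatorname{len}(\bar x)\preceq\mathsf O$. The same identity with $m$ in place of $\bar x$ bounds $\sum_t\|\xi_t\|_2^2$. ∎

### A.4 Proof of Lemma 4

Write $g=g_s$, $y^t=z_s^t$ and $y^*=z_s^*$. We maintain partitions $\mathcal P_1,\dots,\mathcal P_K$ of $V$, each refining the preceding one. Pieces at different levels are treated as distinct objects.

A piece $C$ carries a minor $g_C$ and two bases $u_C^\pm\in B(g_C)$. Initially every level has the single piece $V$, with function $g$ and bases $\pm u$. The *slack*
$$\sigma_C=2g_C-u_C^+-u_C^-$$
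is nonnegative and submodular, and vanishes on $\emptyset$ and $C$.

A level-$k$ piece has weight $w_C=\sum_{l\le k}\log_2|C_l|\le K^2$, where $C_l$ is the level-$l$ piece containing it. The potential $\sum_Cw_C\tilde\sigma_C(y^*)$ is nonnegative and initially at most $2K^3\tilde g(y^*)$.

*Cutting a piece.* Split $C$ into $C^+$ and $C^-$. Give $C^+$ the restriction of $g_C$, and give $C^-$ the contraction by $C^+$. Each base can be raised on $C^+$ and lowered on $C^-$ to bases of these two minors.

Let $\Delta_C$ be the sum of the changes of the two bases. Then $\|\Delta_C\|_1=2\sigma_C(C^+)$. Submodularity gives
$$\sigma_C(Z)\ge\sigma_{C^+}(Z\cap C^+)+\sigma_{C^-}(Z\cap C^-)+\Delta_C(Z).\tag{9}$$
If $Z\subseteq C^+$ or $Z\supseteq C^+$, equality holds and $\Delta_C(Z)\ge0$.

*Choosing cuts.* At each time $t\ge t_0$, repeat the following while $y^t$ has oscillation greater than $2r_k$ on some level-$k$ piece $Q$. Let $\mu$ be a median of $y^t$ on $Q$. Suppose some value exceeds $\mu+r_k$. The other case is the same, with the lower side playing the role of the upper side.

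Let $\mathcal F$ consist of $Q$ and all finer pieces inside it. Put
$$\varsigma(\tau)=\sum_{C\in\mathcal F}\sigma_C(C\cap\{y^t>\tau\}),\qquad\Upsilon(\tau)=r_K+\int_\tau^\infty\varsigma.$$
Since $r_K\le\Upsilon\le5KN$, the function $\ln\Upsilon$ varies by at most $K$. So some $\tau\in[\mu,\mu+r_k]$ satisfies
$$r_k\varsigma(\tau)\le K\Upsilon(\tau).\tag{10}$$
Cut every $C\in\mathcal F$ with $C^+=C\cap\{y^t>\tau\}$, discarding empty parts. This operation splits $Q$, so it occurs at most $KN$ times.

*Paying for cuts.* We have $|Q^+|\le|Q|/2$. Hence $w_{C^+}\le w_C-1$ and $w_{C^-}\le w_C$. By (9), the potential falls by at least $\Lambda(y^*)$, where
$$\Lambda(y)=\sum_{C\in\mathcal F}\big(w_C\langle\Delta_C,y\rangle+\tilde\sigma_{C^+}(y)\big).$$
Every level set of $y^t$ gives the equality case of (9), and $w_C\ge1$. Therefore $\Lambda(y^t)\ge\Upsilon(\tau)-r_K$.

The function $\Lambda$ is convex and known at time $t$, so $\Lambda(y^t)\le\Lambda(y^*)+\text{gain}$. Summing over all operations yields
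$$\sum\Upsilon(\tau)\le2K^3\tilde g(y^*)+KNr_K+\text{gain}.\tag{11}$$

*Transporting $u$.* Let $u^l$ equal $(u_C^+-u_C^-)/2$ on each final piece $C\in\mathcal P_l$. It sums to zero on each such piece. Only operations at levels $k\le l$ change it, each by at most $\varsigma(\tau)$ in $\ell_1$. By (10),
$$r_l\|u-u^l\|_1\le K\sum\Upsilon(\tau).$$

Final level-$l$ pieces have $\rho^{s,t_0}$-diameter at most $2r_l$. Let $h$ be 1-Lipschitz, let $h^l$ average it over these pieces, and let $h^0$ be its global average. Then
$$\langle u,h\rangle=\langle u,h-h^K\rangle+\sum_l\langle u-u^l,h^l-h^{l-1}\rangle\le2Nr_K+4\sum_lr_l\|u-u^l\|_1.$$
Now apply (11). ∎

### A.5 Proof of Lemma 5

For a symmetric matrix $c\ge0$ with zero diagonal, define
$$\Phi(c)=\min_{\alpha\in\mathbb R^V}\Big\{\sum_{i,j}\exp(\alpha_i+\alpha_j-c_{ij})+2K\sum_i\exp(-\alpha_i/K)\Big\}.$$
The minimizer is unique. Put $p_{ij}=\exp(\alpha_i+\alpha_j-c_{ij})$. Then $\Phi$ is convex with gradient $-p$, and $\sum_jp_{ij}=\exp(-\alpha_i/K)$.

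The diagonal term gives $\alpha_i\le0$. Then $1\le\sum_jp_{ij}\le N\exp(\alpha_i)$ gives $\alpha_i\ge-\ln N$. Thus row sums lie in $[1,2]$, and $p_{ij}\le\exp(-c_{ij})$.

The optimality equation can be written as $(1+1/K)\alpha_i=-\ln\sum_v\exp(\alpha_v-c_{iv})$. It implies
$$|\ln p_{iv}-\ln p_{jv}|\le2\max_w|c_{iw}-c_{jw}|,\qquad|\ln p_{ij}(c)-\ln p_{ij}(c')|\le(2K+1)\|c-c'\|_\infty.\tag{12}$$
Reusing the minimizer for $c$ gives
$$\Phi(c)-\Phi(c+\Delta)\ge\sum_{i,j}p_{ij}\big(1-\exp(-\Delta_{ij})\big).\tag{13}$$

*An averaging inequality.* Let $c=Ke$ for a metric $e$. Suppose nonnegative matrices satisfy $M_{ij}\le2(M'_{iv}+M'_{jv})$ for all $i,j,v$. Then
$$\big\|M\,\mathbf 1[e\le1/K]\big\|_{\rm vc}\le O(1)\sum_{e(i,v)\le1/4}p_{iv}M'_{iv}.\tag{14}$$
Indeed, row $i$ has mass at least $1/2$ on $\{v:e(i,v)\le1/8\}$. If $e(i,j)\le1/K$, these $v$ have $e(j,v)\le1/4$, and $p_{jv}\ge\exp(-2)p_{iv}$ by (12). Average the assumed inequality over them.

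(a) Put $\hat e_t=\max\{e_{t-1},\min\{1,\delta_t\}\}$. Then $(\hat e_t-e_t)_+\le(e_{t-1}-e_t)_+$. Telescoping around the cycle, with the bound on row sums, gives
$$\sum_t\big(\Phi(Ke_{t-1})-\Phi(K\hat e_t)\big)\le4K\mathsf D.$$
By (13), each summand is at least half the $p$-mass of the pairs with $e_{t-1}\le1/4$ and $\delta_t\ge1/2$. Apply (14) with $M=\mathbf 1[\delta_t\ge1]$ and $M'=\mathbf 1[\delta_t\ge1/2]$.

(b) Put $b_t=\min\{1,\delta_t^2\}$, so that $b_t\le e_t$ and $b_t\le\hat e_t$. For $0\le b\le e\le1$, define
$$\Xi(e,b)=\Phi(Ke-b/K)-50K\,\Phi(Ke).$$
By (12), the matrices $\tilde p$ and $p$ belonging to these two terms agree within a factor $\exp(3)$. Hence $\partial\Xi/\partial e_{ij}\in[0,50K^2p_{ij}]$.

Apply convexity to the first term and (13) to the second. Since $1-\exp(-\Delta)\ge\Delta/(2K)$ on $[0,K]$,
$$\Xi(\hat e_t,b_t)-\Xi(e_{t-1},b_{t-1})\ge\frac1K\sum_{i,j}\tilde p_{ij}(b_t-b_{t-1})_{ij},$$
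where $\tilde p$ is taken at time $t-1$. Telescope around the cycle. Changing $b_H$ back to $b_0$ costs $O(\|m_H-m_0\|_1/r)=O(\mathsf C/r)$. We obtain
$$\sum_t\sum_{i,j}\tilde p_{ij}(b_t-b_{t-1})_{ij}\le O(K^3)(\mathsf D+\mathsf C/r).\tag{15}$$

Pairs with $e_{t-1}>1/2$ have $\tilde p_{ij}\le\exp(3-K/2)$. Their total contribution has absolute value at most $H/N$.

For any other pair, put $a=m_{t-1,ij}/r$ and $w=\xi_{t,ij}/r$, so that $|a|\le1/2$. Then
$$(b_t-b_{t-1})_{ij}\ge2aw+\min\{1,w^2\}-2|a+w|\,\mathbf 1[|a+w|>1].$$
If $|a+w|\le1$, the left side equals $2aw+w^2$. Otherwise the left side is positive, and the right side is negative because $2aw\le|a+w|$.

Substitute this into (15) and multiply by $r$. Lemma 3(b) handles the linear terms. Applying (14) with $M=M'=\min\{r,\xi_{t,ij}^2/r\}$ finishes the proof. ∎

### A.6 Proof of Lemma 6

Fix a level $k$, an embedding coordinate and a window length $\ell$. There are only $K^{O(1)}$ such choices. List the corresponding windows as $I_b=[2b\ell,(2b+1)\ell)$ for $0\le b<J$. Put
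$$a_b=\min\{2b\ell,H\},\qquad R_b=\rho^{a_b,a_b},\qquad \bar c_b=\sum_{a_b<s\le a_{b+1}}c_s.$$

Let $Y$ be the start of the child for $I_b$. Clipping a trajectory to $[0,1]^V$ does not increase its cost. By linear programming duality, the child's optimal cost is therefore $\langle u,Y\rangle$, where
$$u=\sum_su_s,\qquad u_s\in B(g_s),\qquad\Big\|\sum_{s'\ge s}u_{s'}\Big\|_\infty\le1.$$
Here $s$ ranges over the child's rounds. These vectors are known at time $a_{b+1}$.

Let $h$ be 1-Lipschitz for $R_{b+1}$. By McShane extension, $h(i)=\psi\big((z^t_{a_{b+1}}(i))_{a_{b+1}\le t\le H}\big)$ for a function $\psi$ that is 1-Lipschitz in the maximum norm. Define $h^s$ by replacing the subscript $a_{b+1}$ with $s$.

Then $h^s$ is 1-Lipschitz for $\rho^{s,a_{b+1}}$, and $|h^s-h^{s-1}|\le c_s$. All partial sums of the $u_s$ have entries bounded by $2$. Summation by parts gives
$$\|u\|_{R_{b+1}}\le\sum_s\|u_s\|_{\rho^{s,a_{b+1}}}+2\|\bar c_b\|_1.$$
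By Lemmas 3 and 4, the sum of these quantities over $b$ is $\preceq\mathsf O$.

By Kantorovich duality, there is a plan $\omega$ transporting the positive part of $u$ to its negative part at cost $\|u\|_{R_{b+1}}$. At each element, its row sum plus column sum is at most $1$. Moreover,
$$r_k|Y_{ij}|\le\max_{t\in I_b}|m_{t,ij}|\le R_b(i,j)+\bar c_b(i)+\bar c_b(j),$$
$$R_b\le2KR_{b+1}+r_K+\sum_l2r_l\,\mathbf 1[R_{b+1}\le r_l/K,\ R_b\ge r_l].$$
Summing against $\omega$ bounds $r_k\langle u,Y\rangle$ by
$$2K\|u\|_{R_{b+1}}+\|\bar c_b\|_1+Nr_K+\sum_l2r_l\big\|\mathbf 1[R_{b+1}\le r_l/K,\ R_b\ge r_l]\big\|_{\rm vc}.$$

For the last term, apply Lemma 5(a) to $\min\{1,R_b/r_l\}$ in the *reverse* order $b=J,\dots,0$. We have
$$R_b(i,j)\ge R_{b+1}(i,j)-\bar c_b(i)-\bar c_b(j).$$
Also $R_0(i,j)=|x_{0,ij}|$, so $\|(R_0-R_J)_+\|_{\rm vc}\le\mathsf C$. The shrinkage is thus at most $2\mathsf C/r_l$, and the last term sums over $b$ to $O(K^2)\mathsf C$.

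Finally, the horizons of these children sum to at most $H$, which accounts for their additive terms. ∎

### A.7 Proof of Lemma 7

At the minimizer $h'$, put
$$a^k_{ij}=\frac{h'_{ij}-L_kd(i,j)}{\tau_k}-2,\qquad\varphi^k_{ij}=(a_{ij}^k)_+^K.$$
View $\varphi^k$ as a flow, with net outflow $\operatorname{div}\varphi^k$. For $0\le l\le K$, set
$$v^l=2h'/\eta+\sum_{k\le l}\operatorname{div}\varphi^k.$$
Optimality gives $\|v^K\|_\infty\le1$.

We claim that $\|v^l\|_\infty\le1$ for all $l$. Let $j$ maximize $v^l$. Suppose $\varphi_{ij}^k>0$ for some $k>l$. Then $h'_{ij}>L_{k'}d(i,j)$ for every $k'\le k$. By the triangle inequality, at each level up to $l$, element $i$ sends at least as much flow as $j$ and receives no more. As $h'(i)>h'(j)$, this gives $v^l(i)>v^l(j)$, a contradiction.

So $j$ receives no flow at levels above $l$, and $v^l(j)\le v^K(j)\le1$. The lower bound is symmetric.

It follows that $\|h'\|_\infty\le\eta/2$ and $\|\operatorname{div}\varphi^k\|_\infty\le2$. Each flow is acyclic, so $\varphi^k_{ij}\le2N$ and hence $a^k_{ij}<2$. Taking $k=K$ proves (a).

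Two more properties follow.

- No element both sends and receives flow at one level. Indeed, $a^k_{ij},a^k_{jv}>0$ would give $a^k_{iv}>2$. So the flow incident to an element is at most $2$ per level.
- If $\varphi^k_{ij}>0$, then $d(i,j)\le8r_k$. For $k\ge2$, this follows from $L_kd(i,j)<h'_{ij}<L_{k-1}d(i,j)+4\tau_{k-1}$. For $k=1$ it is trivial.

By Fenchel duality, $W_d(h)$ is the maximum of
$$\langle v,h\rangle-\frac\eta4\|\zeta\|_2^2-\sum_{k,i,j}\Big(\varphi^k_{ij}\big(L_kd(i,j)+2\tau_k\big)+\frac{K\tau_k}{K+1}(\varphi_{ij}^k)^{1+1/K}\Big)$$
over $\zeta$ and $\varphi\ge0$ such that $v=\zeta+\sum_k\operatorname{div}\varphi^k\in[-1,1]^V$. The optimum consists of the flows above and $\zeta=2h'/\eta$. Inserting the optimum for $d'$ into the program for $d$ proves (b).

For (c), let $(\zeta,\varphi,v)$ and $(\hat\zeta,\hat\varphi,\hat v)$ be optimal for $h$ and $h-\xi$. Put $\omega=\max\{\varphi,\hat\varphi\}^{1-1/K}$ entrywise. Optimality at $h$ and the second derivatives of the dual objective give
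$$W_d(h-\xi)\le W_d(h)-\langle v,\xi\rangle+\langle v-\hat v,\xi\rangle-\frac\eta4\|\zeta-\hat\zeta\|_2^2-\sum_{\omega^k_{ij}>0}\frac{\tau_k(\varphi_{ij}^k-\hat\varphi_{ij}^k)^2}{2K\omega_{ij}^k}.$$
The terms involving $\zeta-\hat\zeta$ total at most $\|\xi\|_2^2/\eta$. Since $|\varphi-\hat\varphi|\le2\omega$, each flow entry contributes at most
$$\omega_{ij}^k\min\{2|\xi_{ij}|,\ K\xi_{ij}^2/(2\tau_k)\}.$$
Finally, $\omega\le2\max\{\varphi,\hat\varphi\}+2^{1-K}$. So $\omega^k$ has row and column sums $O(1)$, and it is supported where $d\le8r_k$. This proves (c). ∎

### A.8 Proof of Lemma 8

For $w=\mathcal R(x)$, optimality gives $x(i)-w(i)=\beta\sum_j\nu_{ij}$. Here $\nu$ is antisymmetric, $|\nu_{ij}|\le1$, and $\nu_{ij}=\operatorname{sgn}(w_{ij})$ whenever $w_{ij}\ne0$. Thus $\|x-w\|_\infty\le1/10$.

Let $w'=\mathcal R(x')$ and $S=\{w>w'\}$. For $i\in S$ and $j\notin S$ we have $\nu_{ij}\ge\nu'_{ij}$. Summing the optimality equations over $S$ gives
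$$\sum_{i\in S}(w-w')(i)\le\sum_{i\in S}(x-x')(i).$$
The same argument on $\{w<w'\}$ proves nonexpansiveness.

If $w_{ij}>0$, then $\nu_{il}\ge\nu_{jl}$ for every $l$, with difference $1$ for $l=i$ and $l=j$. Hence $x_{ij}\ge w_{ij}+2\beta$. So whenever $\|z-x\|_\infty\le\beta$, every level set of $w$ is a level set of $z$ over an interval of thresholds at least as long.

Since $F_t\ge0$, this gives $\tilde F_t(w)\le\tilde F_t(z)$. Minimize over $z$ and apply the minimax theorem. ∎
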